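# Adaptive Path Planning: Exact Failure Bound and Sharp Speedup Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen's adaptive path planner stores the solutions of a slow planner so that a fast, symmetric, local planner can reuse them. We close the gaps in his worst-case bounds on its failure probability and on the speed required of the fast planner. As in his analysis, goals are independent and identically distributed, and the slow planner costs $1$ and succeeds independently with probability $\sigma$. The fast planner costs $r$. Our bounds replace his covering number $m$ by an independence number $\alpha\le m$, which can be exponentially smaller. For $2\le\alpha<\infty$, we determine the exact worst-case failure probability after any number of training problems. We show that his algorithm, with its minimal memory strategy, is guaranteed an eventual speedup under every search order exactly when $1/r>3\alpha-3$. We then show that searching only the stored goals, oldest first, lowers this threshold to $(\alpha+1)/2$, and needs a training time only logarithmic in the inverse margin. No black-box learner that falls back on the slow planner can guarantee a fixed saving at or below that threshold.

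## 1 Introduction

A robot that works in one environment meets similar planning problems again and again. Chen [5, 6] proposed exploiting this with two planners. A slow global planner solves the difficult problems, and a few configurations from each solution are stored. A fast local planner then tries to reach later goals from the stored configurations. The analysis of such a scheme must say how often the slow planner is still needed, and when searching the memory is cheaper than planning afresh.

Chen [6] studied both questions for spaces covered by $m$ sets, within each of which the fast planner always succeeds. His Theorem 3 bounds the probability of needing the slow planner after $n$ problems by $(m-1)/(\sigma n)$, and gives a lower bound about $e$ times smaller. His Theorem 5 guarantees a speedup when the speed ratio $1/r$ exceeds $3m-2$, and shows that it can fail when $1/r\le 2m-1$. The training time he prescribes is inversely proportional to the margin $1-r(3m-2)$.

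We keep his probabilistic assumptions and his costs, but weaken the geometric assumption. We bound only the largest number $\alpha$ of configurations no two of which the fast planner can join. For Chen's algorithm we find the exact worst-case failure probability, which is less than $(\alpha-1)/(e\sigma n)$ for $\alpha\ge2$ (Theorem 3). We also find the exact speed threshold, $3\alpha-3$, under his minimal memory strategy and an arbitrary search order (Theorem 4).

A small change to the algorithm lowers the threshold by a factor approaching six. If only the stored goals are searched, oldest first, then a successful search ends on average no later than the middle of the list, however their neighborhoods overlap (Theorem 5). The threshold becomes $(\alpha+1)/2$, and the training time becomes logarithmic in the inverse margin, with a leading term that we determine (Theorems 6 and 7). This threshold is optimal among learners that explore the space only through the two planners and call the slow one before giving up (Theorem 8).

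## 2 Related Work

The algorithm was introduced in [5], and the bounds we improve are those of the pessimistic model of [6]. We know of no later improvement of them. Experience-based planners have since been developed much further in practice [3, 7]. Sample bounds for probabilistic roadmaps use different assumptions, such as a lower bound on the volume seen by every configuration [10] or on path clearance [16]. The idea of distinguishing mutually invisible *guards* from the configurations that connect them is due to Siméon, Laumond and Nissoux [15]. The term *hidden set* comes from [14].

The closest probabilistic results concern the missing mass. Berend and Kontorovich [2] bound its expectation by $k/(en)$ on a $k$-point space, describe the extremal distributions, and treat metric spaces through covering numbers. Maurer [11] studies its estimation and concentration for non-transitive neighborhood relations. In those works every sample is retained, so the probability that a point remains uncovered has a product formula. Here a goal is retained only if it is still uncovered, and that formula is lost. Theorem 3 shows that the constant $1/e$ survives, even with an independence number in place of a covering number.

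Our guards form a random greedy independent set. Lemma 2 is the weighted form of the Caro–Wei and Motzkin–Straus inequalities [4, 17, 13], with the usual random-order proof [1]. A supermartingale is used in [8] to analyze a different cost of the greedy process, namely its number of recursive queries.

When the neighborhoods are $k$ disjoint classes with probabilities $p_i$, oldest-first search has limiting cost $\frac12+\sum_{i,j}p_ip_j/(p_i+p_j)\le(k+1)/2$. This is the classical cost of the move-to-front rule [12, 9]. Our search bounds allow arbitrary overlaps and hold at every finite time.

## 3 Algorithmic Framework

Let $S$ be the configuration space and $o$ the initial configuration. Write $u\sim v$ if the local planner fast joins $u$ and $v$, and call such points *adjacent*. This relation is symmetric and reflexive. Put $N(u)=\{v:v\sim u\}$. A successful call of the global planner slow yields a *chain*, that is, a finite sequence from its source to its target in which consecutive points are adjacent.

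Chen's algorithm Adapt keeps a connected set $V$ of *markers*, initially $\{o\}$. Given a goal $w$, its subroutine Fast calls fast$(v,w)$ for the markers $v$ until one call succeeds. The order of the calls is given by a heuristic $h$, which may depend on $w$. If all fail, slow is called once, from a marker to $w$. If slow succeeds, the procedure Learn adds to $V$ part of the chain, including $w$. We then say that *learning occurs*. Markers are never removed.

Under the *minimal memory strategy* of [6], Learn takes every available shortcut. The new markers then form a chain $v_1,\dots,v_l=w$ in which only $v_1$ is adjacent to an old marker, and non-consecutive points are non-adjacent. Only Theorem 4 and the example in Theorem 3 use this strategy.

Our variant, Guard, is shown in Figure 1. It stores chains so that paths can be regenerated, but its version of Fast tries only their final points, the *guards*. It needs no knowledge of $\alpha$, $\sigma$ or the goal distribution.

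```
Algorithm Guard
  G ← empty list;
  for each goal w do
    call fast(g, w) for g in G, oldest first, until one succeeds;
    if (none succeeds and slow(o, w) succeeds) then
      store the chain and append w to G;        (Learn)
```

Figure 1: Searching the stored goals in order of age.

## 4 Performance Analysis

The goals $w_1,w_2,\dots$ are drawn independently from a distribution $\mu$ on $S$. A call of slow on problem $t$ succeeds iff $\xi_t=1$, where $\xi_t$ is a coin of bias $\sigma\in(0,1]$, independent of $w_t$ and of the past. Both this independence and the storing of the goal are used in the proofs of [6]. The chains may depend on the past in any way. We assume that adjacency and all choices are measurable. As in [6], only slow, fast and Learn have costs, equal to $1$, $r>0$ and $c\ge0$. We write $\kappa=1+\sigma c$.

**Definition 1** *A set is* hidden *if no two distinct points of it are adjacent. For $U\subseteq S$, let $\alpha(U)$ be the supremum of the sizes of its hidden subsets, and put $\alpha=\alpha(S)$. The space is $m$-coverable if it is a union of $m$ sets, each consisting of pairwise adjacent points.*

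An $m$-coverable space has $\alpha\le m$. Table 1 lists the variables used for both algorithms.

| Variable | Meaning after $n$ problems |
|---|---|
| $U_n$ | The set of goals on which Fast would fail. |
| $A_n$ | The Fast-failure probability $\mu(U_n)$. |
| $J_n$ | The number of times learning has occurred. |
| $C_n$ | The mean number of calls of fast on the next problem, given the history. |
| $F_n$ | The cumulative cost; $\Delta F_n=F_{n+1}-F_n$. |

Table 1: Notation.

Either algorithm leaves problem $n+1$ unsolved with probability $(1-\sigma)\mathbf EA_n\le1-\sigma$. Hence, in the terms of [6], it *effectively improves* slow after $n$ steps iff $\mathbf E\Delta F_n<1$. Fast alone *effectively replaces* slow iff $r\mathbf EC_n<1$ and $\mathbf EA_n\le1-\sigma$.

Let $k$ be a positive integer with $\alpha(U_0)\le k$, and put $M_n=k-J_n$. For Guard, $U_0=S$, so this means $k\ge\alpha$. For Adapt, $U_0=S\setminus N(o)$, so $k\ge\alpha-1$ suffices.

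**Lemma 1** *For both algorithms, $\alpha(U_n)\le M_n$, and*
$$\mathbf E\Delta F_n=r\,\mathbf EC_n+\kappa\,\mathbf EA_n,\qquad \mathbf EJ_{n+1}=\mathbf EJ_n+\sigma\,\mathbf EA_n.\tag{1}$$

**Proof** The $J_n$ learned goals form a hidden subset of $U_0$, and none is adjacent to a point of $U_n$. They can therefore be added to any hidden subset of $U_n$, which gives the first claim. Given the history, slow is called with probability $A_n$ and Learn with probability $\sigma A_n$. This gives (1), as in [6, Lemma 1]. ∎

The next lemma measures how much a random goal covers. For $s\ge0$ and $0\le x\le1$, define
$$g_s(x)=\sigma\sum_{0\le i<s}(1-\sigma x)^i .$$
This function is nonincreasing in $x$, and $x\,g_s(x)=1-(1-\sigma x)^s$.

Given a set $U$ and a block of $s$ steps, call a step *live* if its goal is in $U$ and its coin is $1$. Call it *fresh* if it is live and its goal is not adjacent to the goal of any earlier live step of the block.

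**Lemma 2** *Fix a measurable $U\subseteq S$, and let $d(x)=\mu(N(x)\cap U)$. The expected number of fresh steps is $\int_U g_s(d(x))\,d\mu(x)$. If $\alpha(U)\le M$ for a positive integer $M$, then $\int_U d(x)\,d\mu(x)\ge\mu(U)^2/M$.*

**Proof** Step $i+1$ of the block is fresh with probability $\sigma\int_U(1-\sigma d(x))^i\,d\mu(x)$. Summing over $i$ gives the first claim. The goals of fresh steps form a hidden set, so there are at most $M$ of them. Letting $s\to\infty$ gives $\int_U d(x)^{-1}d\mu(x)\le M$. The Cauchy–Schwarz inequality finishes the proof. ∎

Given that learning occurs at step $t+1$, the goal has distribution $\mu$ conditioned on $U_t$, and its whole neighborhood leaves $U_t$. The two lemmas therefore give, whenever $A_t>0$,
$$\mathbf E(A_{t+1}\mid\text{history to step }t,\ \text{learning at step }t+1)\le A_t\,(1-1/M_t).\tag{2}$$

### 4.1 Arbitrary Search Order

The failure probability does not depend on the order in which Fast makes its calls. The following theorem gives its exact worst case for Adapt.

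**Theorem 3** *For Adapt and for Guard, if $\alpha(U_0)\le k$ and $n\ge1$, then*
$$\mathbf EA_n\le
\begin{cases}
(1-\sigma/k)^n&\text{if }\sigma(n+1)\le k,\\[4pt]
\dfrac{k}{\sigma}\,\dfrac{n^n}{(n+1)^{n+1}}&\text{otherwise.}
\end{cases}\tag{3}$$
*In particular $\mathbf EA_n<k/(e\sigma n)$. Moreover, for $1\le s\le n$,*
$$\mathbf EA_n\le\frac{\mathbf EM_{n-s}}{e\sigma s}.\tag{4}$$
*For all $k$, $n$ and $\sigma$, Adapt attains equality in (3) in some $(k+1)$-coverable environment.*

**Proof** For $0\le u\le1$, let
$$\varphi_s(u)=\max_{0\le x\le u}x(1-\sigma x)^s .$$
We have $\varphi_0(u)=u$. For $s\ge1$, the derivative of $x(1-\sigma x)^s$ is $(1-\sigma x)^{s-1}(1-\sigma(s+1)x)$. It is nonnegative and nonincreasing up to $x=1/(\sigma(s+1))$, and nonpositive from there to $1/\sigma$. So the maximum is attained at $x=\min\{u,1/(\sigma(s+1))\}$, and $\varphi_s$ is concave and nondecreasing. Also
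$$\varphi_s(u)\le\frac{s^s}{\sigma(s+1)^{s+1}}<\frac1{e\sigma s}\qquad(s\ge1).\tag{5}$$
Since $1-\sigma u\le1-\sigma x$ for $x\le u$, we have
$$(1-\sigma u)\varphi_s(u)\le\varphi_{s+1}(u)\qquad(s\ge0).\tag{6}$$

For $0\le t\le n$, put $\Phi_t=M_t\,\varphi_{n-t}(A_t/M_t)$. If $M_t=0$, then $U_t$ is empty and we put $\Phi_t=0$. We claim that $\Phi_t$ is a supermartingale.

Condition on the history to step $t<n$. If $A_t=0$, then $\Phi_t=\Phi_{t+1}=0$. Otherwise write $M=M_t$, $u=A_t/M$ and $s=n-t-1$. With probability $1-\sigma Mu$ no learning occurs, and $\Phi_{t+1}=M\varphi_s(u)$. Given that learning occurs, the mean of $A_{t+1}$ is at most $(M-1)u$ by (2). By concavity and monotonicity, the mean of $\Phi_{t+1}$ is then at most $(M-1)\varphi_s(u)$. This also holds when $M=1$. Combining the two cases and using (6), the conditional mean of $\Phi_{t+1}$ is at most
$$(M-\sigma Mu)\,\varphi_s(u)\le M\varphi_{s+1}(u)=\Phi_t .$$

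Now $\Phi_n=A_n$, so $\mathbf EA_n\le\Phi_0\le k\varphi_n(1/k)$, which is (3). The bound $k/(e\sigma n)$ follows from (5), as does (4), because $\mathbf EA_n\le\mathbf E\Phi_{n-s}$.

For equality we use a *star*, as in Chen's lower bound. Its points are $o$ and $x_i,y_i,z_i$ for $1\le i\le k$. The points $o,x_1,\dots,x_k$ are pairwise adjacent. The only other edges are $x_i\sim y_i$ and $y_i\sim z_i$. This space is $(k+1)$-coverable. Give each $z_i$ probability $p=\min\{1/k,1/(\sigma(n+1))\}$, and give the rest to $o$. Under the minimal memory strategy, learning $z_i$ adds exactly $x_i,y_i,z_i$. Hence $\mathbf EA_n=kp(1-\sigma p)^n=k\varphi_n(1/k)$. ∎

We next settle the interval $2m-1<1/r\le3m-2$, in which [6] leaves effective improvement undecided.

**Theorem 4** *Let $m\ge2$ be an integer, and let Adapt use the minimal memory strategy. If $\alpha\le m$, then Fast makes at most $3m-3$ calls on any problem, for every $h$. If also $1/r>3m-3$, then Adapt effectively improves slow whenever*
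$$n\ge\frac{(m-1)\kappa}{e\sigma\,(1-r(3m-3))}.$$
*If $1/r\le3m-3$, there are an $m$-coverable environment and a goal-dependent order $h$ for which $\mathbf E\Delta F_n\ge1$ for all $n$.*

**Proof** Every learned chain $v_1,\dots,v_l$ has $l\ge2$, since its goal was not adjacent to an old marker. Let $H$ consist of $o$ and the points $v_2,v_4,\dots$ of all learned chains. This set is hidden. For $l\ge2$ we have $l\le3\lfloor l/2\rfloor$, with equality only at $l=3$. Thus
$$|V|\le1+3(|H|-1)\le3m-2.$$

Only the case $|V|=3m-2$ needs further argument. Then $|H|=m$, and there are $m-1$ chains of three points each. The first point of the oldest chain and the last points of all the chains form a second hidden set $H'$ of size $m$, disjoint from $H$. Since $\alpha\le m$, every goal is adjacent to a point of $H$ and to a point of $H'$. So Fast stops by call $|V|-1=3m-3$. The training bound now follows from (1) and Theorem 3 with $k=m-1$.

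For the converse, take the star with $k=m-1$ and $\mu$ uniform on the $z_i$. Let $h$ put the markers adjacent to the goal last. After $J$ goals have been learned there are $3J+1$ markers, of which at most two are adjacent to the next goal. The mean cost of the next problem is therefore at least $3rJ+1-J/k$. This is at least $1$ when $3rk\ge1$. ∎

### 4.2 Oldest-First Search

We now turn to Guard. Let $b_j$ be the $\mu$-measure of the set of goals adjacent to the $j$th guard and to no older guard. Then
$$\sum_{j\le J_n}b_j=1-A_n,\qquad C_n=\sum_{j\le J_n}jb_j+J_nA_n.\tag{7}$$
The following theorem says that successful searches end, on average, no later than the middle of the list. It does not require $\alpha$ to be finite.

**Theorem 5** *For Guard, in every environment and for every $n$,*
$$\mathbf E\sum_{j\le J_n}jb_j\le\mathbf E\left[(1-A_n)\,\frac{J_n+1}{2}\right].\tag{8}$$

**Proof** By (7),
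$$(1-A_n)(J_n+1)-2\sum_{j\le J_n}jb_j=\sum_{i<j\le J_n}(b_i-b_j).$$
Group the terms on the right by the step $t$ at which guard $i$ is created. The sum becomes $\sum_{t=1}^nY_t$, where $Y_t=0$ if no learning occurs at step $t$, and otherwise
$$Y_t=(A_{t-1}-A_t)(J_n-J_t)-(A_t-A_n).$$
It suffices to prove that $\mathbf EY_t\ge0$.

Condition on the history to step $t-1$. Write $U=U_{t-1}$, $d(x)=\mu(N(x)\cap U)$ and $g=g_{n-t}$. Suppose that step $t$ creates the guard $x\in U$. Then $U_t=U\setminus N(x)$ and $A_{t-1}-A_t=d(x)$.

In the block of steps $t+1,\dots,n$, every step that is fresh for $U_t$ creates a guard. Since $\mu(N(y)\cap U_t)\le d(y)$ and $g$ is nonincreasing, Lemma 2 gives
$$\mathbf E(J_n-J_t\mid x)\ge\int_{U\setminus N(x)}g(d(y))\,d\mu(y).$$
On the other hand, a point $y\in U_t$ can become covered only if some step of the block has coin $1$ and a goal in $N(y)\cap U$. That event has probability $d(y)g(d(y))$. Hence
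$$\mathbf E(A_t-A_n\mid x)\le\int_{U\setminus N(x)}d(y)\,g(d(y))\,d\mu(y).$$

Let $P$ be the set of non-adjacent pairs in $U\times U$. Integrating over $x$, the conditional mean of $Y_t$ is at least
$$\sigma\iint_P\big(d(x)-d(y)\big)\,g(d(y))\,d\mu(x)\,d\mu(y).$$
Since $P$ is symmetric, this equals
$$\frac\sigma2\iint_P\big(d(x)-d(y)\big)\big(g(d(y))-g(d(x))\big)\,d\mu(x)\,d\mu(y).$$
The integrand is nonnegative because $g$ is nonincreasing. ∎

From now on, write
$$R=\frac{r(k+1)}2,\qquad q=1-\frac\sigma k .$$
The next theorem bounds the mean search cost by $R$. Adding the failure bound of Theorem 3 would bound the total cost per problem by $R+O(1/n)$. However, the two worst cases cannot occur together: if the search cost is nearly $R$, then guards must have accumulated quickly. As a result, the excess over $R$ is exponentially small.

**Theorem 6** *If $\alpha\le k$, then for every $n$ Guard satisfies*
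$$\mathbf EC_n\le\frac{k+1}2,\qquad \mathbf EF_n\le Rn+\frac{\kappa k}{\sigma}.\tag{9}$$
*For all integers $n\ge s\ge2\kappa/(e\sigma r)$,*
$$\mathbf E\Delta F_n\le R+\frac{rk}2\,q^{\,n-s}.\tag{10}$$

**Proof** (9) Put $\Psi_t=C_t+A_t(M_t+1)/2$. This changes only when learning occurs. In that case $C_{t+1}=C_t+A_t$ by (7), and $M_{t+1}+1=M_t$. By (2), the mean of $\Psi_{t+1}$ given the history and learning is at most
$$C_t+A_t+A_t\Big(1-\frac1{M_t}\Big)\frac{M_t}2=\Psi_t .$$
So $\Psi_t$ is a supermartingale, and $\mathbf EC_n\le\mathbf E\Psi_n\le\Psi_0=(k+1)/2$. The bound on $\mathbf EF_n$ follows by summing (1), since $\sigma\sum_{t<n}\mathbf EA_t=\mathbf EJ_n\le k$.

(10) Fix $n$ and put $\Lambda=2\mathbf EC_n-1$, so that $\Lambda\le k$. For $t\le n$ we have $\mathbf EC_n\le\mathbf E\Psi_t$. Applying (7) and Theorem 5 at time $t$ gives
$$\begin{aligned}
\Lambda&\le\mathbf E\big[(1-A_t)(J_t+1)+2J_tA_t+A_t(k-J_t+1)\big]-1\\
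&=\mathbf EJ_t+k\,\mathbf EA_t .
\end{aligned}$$
By (1), therefore,
$$\Lambda-\mathbf EJ_{t+1}=\Lambda-\mathbf EJ_t-\sigma\mathbf EA_t\le q\,(\Lambda-\mathbf EJ_t).$$
Since $J_0=0$, induction gives $\Lambda-\mathbf EJ_t\le kq^t$. Equivalently,
$$\mathbf EM_t\le k-\Lambda+kq^t\qquad(t\le n).$$
By (4) and the choice of $s$, we have $\kappa\mathbf EA_n\le(r/2)\mathbf EM_{n-s}$. Thus
$$\mathbf E\Delta F_n\le\frac r2(\Lambda+1)+\frac r2\big(k-\Lambda+kq^{n-s}\big),$$
which is (10). ∎

We can now give the speed threshold of Guard and the training it needs.

**Theorem 7** *Let $k\ge2$. If $1/r>(k+1)/2$, put $\gamma=1-R$. In every environment with $\alpha\le k$, Guard effectively improves slow whenever*
$$n\ge\min\left\{\frac{\kappa k}{e\sigma\gamma},\ \ \left\lceil\frac{2\kappa(k+1)}{e\sigma}\right\rceil+\frac{\ln(1/\gamma)}{\ln(1/q)}\right\}.\tag{11}$$
*If also $\sigma<1$, its subroutine Fast effectively replaces slow whenever $n\ge k/(e\sigma(1-\sigma))$.*

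*Conversely, there is a $k$-coverable environment with the following properties. If $1/r\le(k+1)/2$, then $\mathbf E\Delta F_n\ge1$ for all $n$. If $0<\gamma\le1/24$, then $\mathbf E\Delta F_n\ge1$ for*
$$n=\left\lfloor\frac{\ln(1/(6\gamma))}{\ln(1/q)}\right\rfloor.\tag{12}$$

**Proof** By (1), (9) and Theorem 3, $\mathbf E\Delta F_n<R+\kappa k/(e\sigma n)$. So the first term of (11) suffices. The claim about replacement also follows from (9) and Theorem 3.

Suppose that $n$ is at least the second term, and let $s$ be the ceiling appearing in it. If $\gamma\ge1/2$, then $s$ already exceeds the first term. If $\gamma<1/2$, then $r>1/(k+1)$, so $s$ is admissible in (10). Since $q^{n-s}\le\gamma$ and $rk/2<1$, we get $\mathbf E\Delta F_n<R+\gamma=1$.

For the converse, take pairwise adjacent *hubs* $p_1=o,p_2,\dots,p_k$. Add points $z_1,\dots,z_k$, with $z_i$ joined only to $p_i$, and let $\mu$ be uniform on the $z_i$. The pairs $\{p_i,z_i\}$ cover the space. Writing $M=M_n$, we have
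$$C_n=\sum_{0\le i<k-M}\Big(1-\frac ik\Big)=\frac{k(k+1)-M(M+1)}{2k}.$$
So the mean cost of the next problem, given the history, is at least
$$rC_n+\frac Mk=R+\frac Mk\Big(1-R\,\frac{M+1}{k+1}\Big).$$
If $R\ge1$, this is at least $R+(M/k)(1-R)\ge1$.

If $R<1$, it is at least $R+M(k-M)/(k(k+1))$. Counting pairs of an unlearned and a learned goal gives
$$\mathbf E[M(k-M)]=k(k-1)\big(q^n-(1-2\sigma/k)^n\big)\ge k(k-1)\,q^n(1-q^n).$$
Hence $\mathbf E\Delta F_n\ge1-\gamma+q^n(1-q^n)/3$. Since $q\ge1/2$, the choice (12) gives $6\gamma\le q^n\le12\gamma\le1/2$, and so $\mathbf E\Delta F_n\ge1$. ∎

Because $1/\ln(1/q)\le k/\sigma$, the two bounds determine the worst-case time from which Guard always improves slow. It is
$$\frac{\ln(1/\gamma)}{\ln(1/q)}+O\Big(\frac{\kappa k}{\sigma}\Big),$$
with an absolute implied constant.

### 4.3 Arbitrary Learners

It remains to ask whether a better memory or search order could lower the threshold further.

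**Definition 2** *A* black-box learner *is a possibly randomized procedure that receives goals one at a time and obtains information about adjacency only by calling fast and slow, finitely often per problem. It may call them on any configurations it has met: the initial one, the goals received, and the points of returned chains. It solves a problem only if edges found in successful calls join the goal to $o$. It is* backed up *if it never abandons a goal without having called slow on a pair containing that goal.*

Such a learner may read coordinates, keep every goal, reorder its memory, and retry slow with a new coin. We charge it only for its calls. Guard is a backed-up black-box learner. The following theorem shows that no such learner can guarantee a fixed saving when $1/r\le(k+1)/2$, and that none can guarantee a cost below $R$ otherwise.

**Theorem 8** *Fix a black-box learner, $k\ge2$, $n\ge0$ and $\varepsilon>0$.*

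1. *If the learner is backed up, then in some finite $k$-coverable environment its expected cost on problem $n+1$ is at least $(1-\varepsilon)\min\{1,R\}$.*
2. *If it solves problem $n+1$ with probability at least $\sigma$ in every $k$-coverable environment, then the same holds with $(1-\varepsilon)\min\{1,\sigma R\}$.*

**Proof** Take $k$ pairwise adjacent hubs $p_1=o,\dots,p_k$, and give $p_i$ the label $i$. Add $L$ further points with independent uniform labels in $\{1,\dots,k\}$, and let $\mu$ be uniform on these points. Two points are adjacent iff they have the same label or are both hubs. Every labeling gives a $k$-coverable space. A successful call slow$(u,v)$ returns the chain through the hubs with the labels of $u$ and $v$. It suffices to bound the cost averaged over labelings.

With probability at least $1-n/L$, the goal $w=w_{n+1}$ is *new*, meaning that it differs from all earlier goals. In that case no earlier answer depends on its label. Condition on the goals, the other labels, the learner's random bits and the coins of slow. The label of a new $w$ is still uniform.

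Ignore the uninformative call fast$(w,w)$, and say that a call is *decisive* if it involves $w$ and succeeds. Until its first decisive call, the learner follows a fixed sequence of calls. Each call of fast involving $w$ tests one candidate for its label. Suppose that an initial segment of this sequence contains no successful call of slow involving $w$, and tests $j$ distinct labels. Then one of its tests succeeds with probability $j/k$, and its tests cost on average at least
$$r\sum_{0\le i<j}\Big(1-\frac ik\Big)=\frac jk\cdot\frac{r(2k-j+1)}2\ge\frac jk\,R.\tag{13}$$

(1) Take the longest initial segment with no call of slow involving $w$. If all its tests fail, a backed-up learner must call slow. Its mean cost is thus at least $(j/k)R+1-j/k\ge\min\{1,R\}$. Choose $L\ge n/\varepsilon$.

(2) Let $P_f$ and $P_s$ be the probabilities that $w$ is new and that the first decisive call is to fast or to slow, respectively. Solving a new goal requires a decisive call, so $P_f+P_s\ge\sigma-n/L$. Apply (13) to the longest initial segment with no successful call of slow involving $w$, and remove the conditioning. This shows that the calls of fast cost at least $RP_f$ on average. Each call of slow has a new coin, so the expected number of these calls is $1/\sigma$ times the expected number of successful ones. It is therefore at least $P_s/\sigma$. The total cost is at least $(\sigma-n/L)\min\{R,1/\sigma\}$. Choose $L\ge n/(\sigma\varepsilon)$. ∎

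The threshold in the second part is also sharp, although for $\sigma<1$ it is reached by declining work. Suppose that $\sigma<1$ and $\sigma R<1$, and choose $\theta\in(\sigma,1]$ with $\theta R<1$. After training Guard, run its subroutine Fast with probability $\theta$, and otherwise abandon the problem. The mean cost is at most $\theta R<1$. The success probability is at least $\theta(1-k/(e\sigma n))$, which exceeds $\sigma$ for large $n$.

## 5 Application

### 5.1 Coverable Spaces

Our upper bounds apply to every example of the pessimistic model in [6]. The environment with two traps is $2$-coverable. There the failure bound of Adapt falls from $1/(\sigma n)$ to below $1/(e\sigma n)$. Guard needs only $1/r>3/2$, where [6] asks for $1/r>4$.

Chen also argues, under a plausibility assumption about the local planner, that the space of a certain 10-dof robot is $1452$-coverable. Granting that estimate and taking $\sigma=1$, the training sufficient for 99% expected capability falls from 145,100 problems to 53,380. With Guard, the speed threshold falls from $4354$ to $726.5$.

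### 5.2 Spaces without Small Covers

The gain from using $\alpha$ can exceed any constant factor. Let $S$ be the unit ball of $\mathbb R^D$, and let fast be a range-limited planner that succeeds iff $|u-v|\le\sqrt2$.

Non-adjacent points have negative inner product. At most $D+1$ vectors in $\mathbb R^D$ can have pairwise negative inner products, so $\alpha\le D+1$. A set of pairwise adjacent points has diameter at most $\sqrt2$. By the isodiametric inequality, its closure has at most $2^{-D/2}$ times the volume of $S$. Hence $m\ge2^{D/2}$.

The bounds of [6] thus require both a speed ratio and a training time exponential in $D$. By Theorems 3 and 7, for every goal distribution, Adapt has $\mathbf EA_n<D/(e\sigma n)$, and Guard eventually improves slow as soon as $1/r>(D+2)/2$.

## 6 Conclusion

We have determined the worst-case failure probability and speed threshold of Chen's planner in terms of the largest hidden set. We have also shown that searching only the stored goals, oldest first, achieves the best threshold available to a backed-up black-box learner, with a training time logarithmic in the inverse margin.

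The analysis relies on a symmetric local planner, constant costs per call, and a slow planner whose success is independent of the goal. The lower bounds are worst-case statements, so a heuristic that exploits the geometry of a particular environment may still do better there.
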